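# R-FIT: Fast Riemannian Stochastic Optimization without Parallel Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods on Riemannian manifolds compare gradients at different points through a prescribed transport, and their rates depend on how smooth the samples are under that transport. We show that the transport can be fitted from the sampled gradients instead. The resulting algorithm finds an $\epsilon$-stationary point with
$$O(\sigma\ell\Delta/\epsilon^3)+\tilde O\big(d(\sigma^2+L\Delta)/\epsilon^2\big)$$
gradient evaluations. Here $d$ is the rank of the noise, and $\ell$ is the smoothness of the noise under the *best* nonexpansive transport, which the algorithm does not know. The assumptions of R-SPIDER imply ours with $\ell\le L$, and $\ell$ can be zero. The leading term has no curvature, dimension or logarithmic factor. We prove corresponding bounds for finite sums and gradient dominated functions. A second algorithm competes with all linear transports at the price of a factor $d$.

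## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal M}\ f(x):=\mathbb E_\xi[f(x;\xi)]\tag{1}$$
on a Riemannian manifold $\mathcal M$, with the goal of finding a point whose gradient has norm $O(\epsilon)$. Finite sums of $n$ functions are the case of uniform $\xi\in\{1,\dots,n\}$. We write $\Delta$ for the initial gap and $\sigma^2$ for the gradient variance.

Riemannian stochastic gradient descent solves this problem with $O(\epsilon^{-4})$ gradients. When every sample is geodesically $L$-smooth, R-SPIDER (Zhang, Zhang and Sra, 2018) needs only $O(\epsilon^{-3})$, whatever the curvature. After tuning, the leading term is $\sigma L\Delta/\epsilon^3$, and later methods such as R-PAGE (Demidovich et al., 2024) have the same rate.

This speedup relies on parallel transport in two ways. First, the algorithm must compute it, although no closed form is known on many manifolds. Second, $L$ is defined through it. A uniformly small perturbation of the metric hardly changes the task, yet it can make $L$ arbitrarily large.

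Statistically, the transport is just the coefficient of a control variate: it predicts the noise at one point from the noise at another. This suggests estimating it by regression. The difficulty is that a step can afford only about $1/\epsilon$ samples. Such a batch misses rare noise directions, and the fitted map may be wrong on them. We resolve this by keeping $\tilde O(d)$ extreme samples, refreshed on all time scales, and constraining the regression on them.

**Contributions.**

- We introduce R-FIT, which uses no parallel transport, vector transport, inverse exponential map or embedding. To our knowledge, the best earlier rate under these restrictions was $\epsilon^{-4}$. R-FIT attains $\epsilon^{-3}$.
- The leading term improves from $\sigma L\Delta/\epsilon^3$ to $\sigma\ell\Delta/\epsilon^3$, under weaker smoothness assumptions. For fixed $d$ and $\ell=O(\epsilon)$, the rate is $\tilde O(\epsilon^{-2})$.
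- For finite sums, including gradient dominated ones, the factor $\sqrt nL$ becomes $\sqrt n\,\ell+\tilde O(dL)$.
- A variant has leading term $d\sigma\ell_0\Delta/\epsilon^3$, where $\ell_0$ allows arbitrary linear transports. This term changes by only a bounded factor under a bi-Lipschitz change of metric.

| | Transport | Nonconvex stochastic | Nonconvex finite sum | $\tau$-gradient dominated finite sum (per halving of the gap) |
|---|---|---|---|---|
| (Stochastic) gradient descent | none | $\frac{\sigma^2L\Delta}{\epsilon^4}$ | $\frac{nL\Delta}{\epsilon^2}$ | $nL\tau$ |
| R-SPIDER, R-PAGE | parallel | $\frac{\sigma L\Delta}{\epsilon^3}+\frac{\sigma^2+L\Delta}{\epsilon^2}$ | $n+\frac{\sqrt nL\Delta}{\epsilon^2}$ | $n+\sqrt nL\tau$ |
| This work | none | $\frac{\sigma\ell\Delta}{\epsilon^3}+\tilde d\,\frac{\sigma^2+L\Delta}{\epsilon^2}$ | $n+\frac{(\sqrt n\ell+\tilde dL)\Delta}{\epsilon^2}$ | $n+(\sqrt n\ell+\tilde dL)\tau$ |

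*Table 1: Gradient evaluations up to absolute constants. Here $\tilde d$ is $d$ times a polylogarithmic factor, and $\ell\le L$ whenever the second row applies.*

Our bounds are no larger than those of the second row when $\tilde d\,(1+\sigma^2/(L\Delta))\le\sigma/\epsilon$, or $\tilde d\le\sqrt n$ for finite sums. For larger $d$, R-SPIDER has the better guarantee if its assumptions hold and parallel transport is available.

### 1.1 Related Work

**Variance reduction in stochastic optimization.** The recursive gradient estimator is due to Nguyen et al. (2017), and its $\epsilon^{-3}$ analysis to Fang et al. (2018). Arjevani et al. (2023) prove a matching lower bound under mean-square smoothness. Peng et al. (2026) prove one for finite sums with individually smooth components. These are worst-case bounds in terms of $L$, so they leave room for finer parameters. Known refinements include the Hessian variance (Szlendak et al., 2022) and weak convexity (Condat and Richtárik, 2025). The Hessian variance is our $\ell$ with the transport fixed to the identity.

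Our dyadic schedule follows the nested and tree-based estimators of Zhou, Xu and Gu (2018), Asi et al. (2021) and Chen et al. (2026). Regression and calibration estimators are classical in sampling theory (Deville and Särndal, 1992). Cosentino et al. (2020) replace a full gradient by a small reweighted sample that matches it at one point, an idea that our second algorithm uses. The samples we retain are volumetric spanners (Hazan and Karnin, 2016), found by local search as in Bhaskara et al. (2023). We analyze them with the compression argument of Littlestone and Warmuth (1986).

**Riemannian optimization.** Bonnabel (2013) studied stochastic gradient descent on manifolds. Zhang, Reddi and Sra (2016) and Sato et al. (2019) added variance reduction. The $\epsilon^{-3}$ rate was obtained concurrently by Zhang, Zhang and Sra (2018) and by Zhou, Yuan and Feng (2018). Han and Gao (2021) allow an isometric vector transport, with constants that depend on its distance from parallel transport. Jiang et al. (2017) avoid vector transport by combining Euclidean gradients in an ambient space. In all these variance reduced methods, the rule for comparing gradients is fixed in advance. Singer and Wu (2012) estimate transports from data for a different purpose, manifold learning.

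## 2 Preliminaries

Let $\mathcal M$ be a complete, connected, finite-dimensional Riemannian manifold with distance $\operatorname{dist}$ and exponential map $\mathrm{Exp}$. Parallel transport along a minimizing geodesic is denoted by $\Gamma_x^y$. For linear maps, $\|\cdot\|$ is the operator norm, $^*$ is the adjoint and $^+$ is the pseudoinverse. All selections below are taken to be measurable. The notation $O(\cdot)$ hides only absolute constants.

**Function classes.**

**Definition 1 (Smoothness).** A function $f$ is geodesically $L$-smooth if $\|\nabla f(y)-\Gamma_x^y\nabla f(x)\|\le L\operatorname{dist}(x,y)$ for all $x,y$.

Such a function satisfies
$$f(\mathrm{Exp}_x w)\le f(x)+\langle\nabla f(x),w\rangle+\tfrac L2\|w\|^2.\tag{2}$$

**Definition 2 (Gradient dominance).** A function $f$ is $\tau$-gradient dominated if $f(x)-\inf f\le\tau\|\nabla f(x)\|^2$ for all $x$.

**Oracle and noise.** One incremental first-order oracle (IFO) call returns the unbiased gradient $g_x(\xi):=\nabla f(x;\xi)$, for a new or a stored sample $\xi$. This is the usual model for finite sums. In the stochastic setting it asks more than R-SPIDER does, since that method evaluates each sample at no more than two points.

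The noise is $N_x(\xi):=g_x(\xi)-\nabla f(x)$. Let $V_x\subseteq T_x\mathcal M$ be the span of its values, and let $d\ge1$ be an integer with $\dim V_x\le d$ for all $x$. One can always take $d=\dim\mathcal M$. Averages over a batch $S$ are written $g_x(S)$, $N_x(S)$, and so on.

A *pair* $\omega=(\xi,\xi')$ consists of two independent samples. It gives the observable vector
$$z_x(\omega):=g_x(\xi)-g_x(\xi')=N_x(\xi)-N_x(\xi')\in V_x.$$

**Dyadic schedule.** For $t\ge1$, let $s(t)$ be the largest power of two dividing $t$, and let $p(t):=t-s(t)$. The *ancestors* of $t$ are $t,p(t),p(p(t)),\dots,0$. The values of $s$ strictly increase along the nonzero ancestors, and each nonzero ancestor $a$ satisfies
$$t-a<s(a),\qquad t-p(a)<2s(a).\tag{3}$$

## 3 Variance Reduction with a Fitted Transport

All our methods share the outer loop of Algorithm 1 and differ only in the gradient estimator. We state it with the exponential map. The proofs hold for any retraction that satisfies (2) and moves a distance of at most $\|w\|$.

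> **Algorithm 1: R-FIT$(x_0,\Delta,\epsilon)$**
>
> Repeat the following round, independently and always from $x_0$.
> 1. For $t=0,\dots,K-1$, compute an estimate $v_t$ and set $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta v_t/\|v_t\|)$, with $0/0=0$.
> 2. Pick $\tilde x$ uniformly from $x_0,\dots,x_{K-1}$ and draw a batch $S$ of size $B$.
> 3. If $\|g_{\tilde x}(S)\|\le\epsilon$, return $\tilde x$.

### 3.1 General smooth nonconvex functions

**Assumption 1 (Smoothness under some transport).** The function $f$ satisfies (2). For all $x,y$ there is a linear map $A_{x,y}:T_x\mathcal M\to T_y\mathcal M$ with $\|A_{x,y}\|\le1$ whose residual $R_{x,y}:=N_y-A_{x,y}N_x$ satisfies
$$\|R_{x,y}(\xi)\|\le2L\operatorname{dist}(x,y)\ \text{ for all }\xi,\qquad \mathbb E\|R_{x,y}(\xi)\|^2\le\ell^2\operatorname{dist}(x,y)^2.$$

**Assumption 2 (Bounded objective).** $f(x_0)-\inf f\le\Delta$.

**Assumption 3 (Bounded variance).** $\mathbb E\|N_x(\xi)\|^2\le\sigma^2$ for all $x$.

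The algorithm knows the constants but not the maps $A_{x,y}$. Without loss of generality $\ell\le2L$.

Suppose that every sample is geodesically $L$-smooth, as R-SPIDER requires. With $A_{x,y}=\Gamma_x^y$, the residual is the centered version of $g_y-\Gamma_x^yg_x$, a vector of norm at most $L\operatorname{dist}(x,y)$. So Assumption 1 holds with $\ell\le L$. Section 3.3 gives examples with much smaller $\ell$.

By (2), $\|\nabla f(x_0)\|^2\le2L\Delta$. We therefore return $x_0$ if $\epsilon^2>2L\Delta$, and assume $\epsilon^2\le2L\Delta$ from now on. Let $c_0$ be a sufficiently large absolute integer. We choose the parameters as follows.

- The step length is $\eta=\epsilon/(4L)$, and $B=1+\lceil256\sigma^2/\epsilon^2\rceil$.
- $K$ is the smallest power of two that is at least $64L\Delta/\epsilon^2$.
- $q$ is the largest power of two that is at most $\min\{K,\,2L\sqrt B/\ell\}$.
- The logarithmic factor is $\iota=\lceil c_0\log(2dKB)\rceil$.
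- The sample sizes are $M_0=d\iota^5B$ and, for $t\ge1$,
$$M_t=d\iota^5s(t),\qquad m_t=M_t+\big\lceil c_0(\ell/L)^2s(t)^{3/2}q^{1/2}\big\rceil.\tag{4}$$

> **Algorithm 2: The estimate $v_t$.** All draws are fresh.
>
> 1. Draw a pool of $M_t$ pairs. By Lemma 1, select $2d$ of them, forming $\mathcal C_t$, such that the whole pool lies in
> $$\Omega_t:=\{\omega:\ z_{x_t}(\omega)^*H_t^{-1}z_{x_t}(\omega)\le3\},\qquad H_t:=\epsilon^2I+\sum_{\omega\in\mathcal C_t}z_{x_t}(\omega)z_{x_t}(\omega)^*.$$
> 2. If $t=0$, set $\mathcal P_0=\mathcal C_0$. Otherwise draw a second pool of $M_t$ pairs. Let $\mathcal D_t$ consist of its members outside $\Omega_t$, truncated to the first $12d\iota$. Set $\mathcal P_t=\mathcal P_{p(t)}\cup\mathcal C_t\cup\mathcal D_t$.
> 3. If $q$ divides $t$, return $v_t=g_{x_t}(S)$ for a batch $S$ of size $B$.
> 4. Otherwise let $p=p(t)$ and draw a set $W$ of $m_t$ pairs. Let $\hat A$ minimize $\sum_{\omega\in W}\|z_{x_t}(\omega)-Tz_{x_p}(\omega)\|^2$ over linear maps $T$ subject to
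> $$\|T\|\le1,\qquad\|z_{x_t}(\omega)-Tz_{x_p}(\omega)\|\le s(t)\,\epsilon\ \text{ for all }\omega\in\mathcal P_p.$$
> 5. Draw a batch $S$ of size $m_t$ and return $v_t=g_{x_t}(S)+\hat A\,\big(v_p-g_{x_p}(S)\big)$.

Step 5 is the R-SPIDER update with $\hat A$ in place of parallel transport. Step 4 is a convex program that can be written in any orthonormal bases of the two tangent spaces. No relation between the bases is needed. We call the members of $\mathcal P_t$ *probes*. There are $O(d\iota^2)$ of them.

**Theorem 1 (Stochastic objective).** *Under Assumptions 1, 2 and 3, Algorithm 1 with the estimator of Algorithm 2 returns a point $x$ with $\mathbb E\|\nabla f(x)\|^2\le3\epsilon^2$. The expected number of IFO calls is*
$$O\left(\frac{\sigma\ell\Delta}{\epsilon^3}+d\iota^6\,\frac{\sigma^2+L\Delta}{\epsilon^2}\right).$$

*Proof.* See Appendix A. The set $W$ makes $\hat A$ accurate on typical pairs. Rare pairs are controlled by probes chosen at ancestors. Older probes have drifted further, but they are needed only for proportionally rarer pairs. ∎

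For finite sums we make three changes. We set $B=n$, we use the exact gradient in place of each batch of size $B$, and we take all ordered pairs as the pool at $t=0$ (repeating pairs if there are fewer than $2d$). Evaluating this pool costs $n$ calls.

**Theorem 2 (Finite-sum objective).** *Under Assumptions 1 and 2, the modified algorithm returns a point $x$ with $\|\nabla f(x)\|\le\epsilon$. The expected number of IFO calls is*
$$O\left(n+\frac{(\sqrt n\,\ell+d\iota^6L)\Delta}{\epsilon^2}\right).$$

*Proof.* See Appendix B. ∎

### 3.2 Gradient-dominated functions

We use the standard restart scheme, as do Zhang, Zhang and Sra (2018). Put $x^{(0)}=x_0$ and $\Delta_k=2^{-k}\Delta$. Let $x^{(k+1)}$ be the output of the finite-sum version of R-FIT$\big(x^{(k)},\Delta_k,\sqrt{\Delta_k/(2\tau)}\big)$.

**Theorem 3.** *Let $f$ be a $\tau$-gradient dominated finite sum that satisfies Assumptions 1 and 2. Then $f(x^{(k)})-\inf f\le2^{-k}\Delta$. The expected number of IFO calls used to compute $x^{(k)}$ is*
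$$O\big(k\,(n+\sqrt n\,\ell\tau+d\iota^6L\tau)\big),\qquad\iota=O\big(\log(2dn(1+L\tau))\big).$$

*Proof.* See Appendix C. ∎

### 3.3 Arbitrary linear transports

We now drop the norm constraint on the transport.

**Assumption 4.** The function $f$ satisfies (2). For some $\ell_0\le2L$ and all $x,y$, there is a linear map $A_{x,y}$, of any norm, such that
$$\|N_y(\xi)-A_{x,y}N_x(\xi)\|\le\ell_0\operatorname{dist}(x,y)\quad\text{for all }\xi.$$

Here is a source of examples. Let $f(x;\xi)=\psi(x)+h(\phi(x);\xi)$, where $\phi$ is an unknown submersion into a complete manifold, $\|D\phi\|\le\kappa$, and every $h(\cdot;\xi)$ is geodesically $L'$-smooth. Suppose that $f$ satisfies (2) with $L\ge\kappa^2L'$.

The noise of $f$ is the image of the noise of $h$ under the injective map $D\phi_x^*$. Take
$$A_{x,y}=D\phi_y^*\;\Gamma_{\phi(x)}^{\phi(y)}\;(D\phi_x^*)^+.$$
The residual is then $D\phi_y^*$ applied to the residual of $h$. Hence Assumption 4 holds with $\ell_0=2\kappa^2L'$. If $\phi$ is a Riemannian submersion, then $\|A_{x,y}\|\le1$ and Assumption 1 holds with $\ell=L'$.

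Second derivatives of $\phi$ enter the geodesic smoothness of the samples, but they enter neither $\ell$ nor $\ell_0$. Three cases illustrate this.

- If $\phi$ is the identity map into another metric, the noise only needs to be smooth for *some* bi-Lipschitz equivalent metric.
- If $h$ is linear in its first argument, then $\ell_0=0$. This covers exponential family likelihoods in any nondegenerate parametrization.
- If $\phi$ is a Busemann function on hyperbolic space and $h(u;\xi)=\xi u$, then $\ell=0$ and $d=1$. Under parallel transport the mean-square constant is at least the standard deviation of $\xi$, because the Hessian of $\phi$ has norm one.

Products of fitted maps may now be large, so we move a vector in a different way. We write it as a sparse combination of sample gradients and evaluate those samples again at the new point.

Define $q$ as before, with $\ell_0$ in place of $\ell$. Put $m_t=4c_0dB$ if $q$ divides $t$. Otherwise put
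$$m_t=\max\big\{1,\lceil c_0d(\ell_0/L)^2s(t)^{3/2}q^{1/2}\rceil\big\}.$$

> **Algorithm 3: The estimate $v_t$ by reweighting**
>
> 1. Draw a fresh batch $S_t$ of size $m_t$.
> 2. If $q$ does not divide $t$, let $p=p(t)$. Find weights $c_t$ on $S_p\cup S_t$ of least $\ell_1$ norm subject to
> $$\sum_\xi c_t(\xi)=0,\qquad\sum_\xi c_t(\xi)\,g_{x_p}(\xi)=g_{x_p}(S_p)-g_{x_p}(S_t).$$
> Take a basic solution of this linear program. It has at most $d+1$ nonzero weights.
> 3. Return $v_t=g_{x_t}(S_t)+\sum_a\sum_\xi c_a(\xi)\,g_{x_t}(\xi)$, where $a$ ranges over the ancestors of $t$ that are not divisible by $q$.

**Theorem 4.** *Under Assumptions 2, 3 and 4, Algorithm 1 with the estimator of Algorithm 3 returns a point $x$ with $\mathbb E\|\nabla f(x)\|^2\le3\epsilon^2$. The expected number of IFO calls is*
$$O\left(\frac{d\,\sigma\ell_0\Delta}{\epsilon^3}+d\,\frac{\sigma^2+L\Delta\log K}{\epsilon^2}\right).$$

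*Proof.* See Appendix D. ∎

## 4 Discussion

Variance reduction on a manifold does not need a given way to compare tangent spaces. The samples supply one. Up to a constant factor in the leading term, the fitted transport performs as well as any transport allowed by Assumption 1, including parallel transport.

The results have limits. When $\ell$ is of order $L$, the leading term equals that of R-SPIDER, and the gain is only the removal of the transport and the weaker hypothesis. We count oracle calls, while the fitting steps add computation and the logarithmic factors are not optimized.

We also prove no lower bounds. It remains open whether the additive term must be linear in $d$, and whether the factor $d$ in the leading term of Theorem 4 is necessary. We do not know whether Theorem 1 can be achieved with only two evaluations per sample.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
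- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 2013.
- Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.
- F. Cosentino, H. Oberhauser, A. Abate. Carathéodory sampling for stochastic gradient descent. Preprint, 2020.
- Y. Demidovich, G. Malinovsky, P. Richtárik. Streamlining in the Riemannian realm: efficient Riemannian optimization with loopless variance reduction. arXiv:2403.06677, 2024.
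- J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path integrated differential estimator. arXiv:1807.01695, 2018.
- A. Han, J. Gao. Riemannian stochastic recursive momentum method for non-convex optimization. *IJCAI*, 2021.
- E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.
- B. Jiang, S. Ma, A. M.-C. So, S. Zhang. Vector transport-free SVRG with general retraction for Riemannian optimization. Preprint, 2017.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
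- H. Sato, H. Kasai, B. Mishra. Riemannian stochastic variance reduced gradient algorithm with retraction and vector transport. *SIAM Journal on Optimization*, 2019.
- A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Communications on Pure and Applied Mathematics*, 2012.
- R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- H. Zhang, S. Reddi, S. Sra. Riemannian SVRG: fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.
- J. Zhang, H. Zhang, S. Sra. R-SPIDER: a fast Riemannian stochastic optimization algorithm with curvature independent rate. arXiv:1811.04194, 2018.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811, 2018.
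- P. Zhou, X.-T. Yuan, J. Feng. Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds. arXiv:1811.08109, 2018.

# Appendix

## A Proof of Theorem 1

We study the probes, then bound the error $e_t:=v_t-\nabla f(x_t)$, and then prove descent and count the calls.

The symbols $\mathbb E_\omega$ and $\mathbb P_\omega$ refer to a fresh pair, with everything generated by the algorithm held fixed. We restrict $H_t$ to its invariant subspace $V_{x_t}$. Constants in $O(\cdot)$ do not depend on $c_0$, except when we count calls.

For large $c_0$ we have $\log M_t\le\iota$ and $M_t\ge4d$, and every $t<K$ has at most $\iota$ ancestors. Each step has length at most $\eta=\epsilon/(4L)$, so Assumption 1 gives
$$\|z_{x_t}(\omega)-A_{x_a,x_t}z_{x_a}(\omega)\|\le(t-a)\,\epsilon\qquad\text{for all }\omega\text{ and all }a\le t.\tag{5}$$
In particular, $A_{x_p,x_t}$ is feasible in step 4 of Algorithm 2.

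*First*, we show that few pairs fall outside $\Omega_t$, and that second moments inside it can be learned.

**Lemma 1.** *The set $\mathcal C_t$ in step 1 exists. Let $\pi_t:=\mathbb P_\omega(\omega\notin\Omega_t)$. Given the past, $\pi_t\le6d\iota/M_t$ with probability at least $1-e^{-\iota}$.*

*Proof.* Start with any $2d$ members of the pool and the corresponding matrix $H$. Suppose that a pool vector has $z^*H^{-1}z>3$. Adding it produces $H'$ with $\det H'>4\det H$. The values $z_i^*H'^{-1}z_i$ of the $2d$ old members sum to at most $d$, so one of them is at most $1/2$. Removing that member multiplies the determinant by at least $1/2$. Each swap therefore more than doubles the determinant, and the process ends with a valid set.

Now fix $2d$ positions in the pool and condition on the pairs at those positions. If the set $\Omega$ that they define misses mass greater than $6d\iota/M_t$, then the remaining $M_t-2d\ge M_t/2$ pairs all lie in $\Omega$ with probability at most $e^{-3d\iota}$. There are at most $M_t^{2d}\le e^{2d\iota}$ choices of positions. A union bound completes the proof. ∎

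**Lemma 2.** *Let $H\succ0$ act on a space of dimension at most $d$. Let $z$ be a random vector with $z^*H^{-1}z\le3$, and let $z_1,\dots,z_M$ be independent copies. With probability at least $1-de^{-\iota}$,*
$$M\,\mathbb E[zz^*]\preceq2\sum_iz_iz_i^*+24\iota H.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite matrices in dimension $d$ have norms at most $\rho$ and their sum has mean $I$, then the sum is $\succeq I/2$ with probability at least $1-de^{-1/(8\rho)}$.

Let $Q=M\mathbb E[zz^*]+24\iota H$. Apply the bound to the matrices $Q^{-1/2}z_iz_i^*Q^{-1/2}$ together with $8\iota$ copies of $3Q^{-1/2}HQ^{-1/2}$. All of these have norm at most $1/(8\iota)$. We obtain $\sum_iz_iz_i^*+24\iota H\succeq Q/2$, which rearranges to the claim. ∎

*Second*, we bound the error added by one fitted step.

**Lemma 3.** *If $q$ does not divide $t$, then*
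$$\mathbb E\|e_t\|\le\mathbb E\|e_{p(t)}\|+O(\epsilon)\Big(c_0^{-1/2}\big(s(t)/q\big)^{1/4}+\iota^{-2}\Big).$$

*Proof.* Write $p=p(t)$, $s=s(t)$, $m=m_t$, $y=x_p$, $x=x_t$, $A=A_{y,x}$ and $G=\hat A-A$. Both $A$ and $\hat A$ are feasible, so
$$\|G\|\le2,\qquad\|Gz_y(\omega)\|\le2s\epsilon\quad\text{for }\omega\in\mathcal P_p.\tag{6}$$
The fitted values $(\hat Az_y(\omega))_{\omega\in W}$ are the projection of $(z_x(\omega))_{\omega\in W}$ onto a closed convex set that contains $(Az_y(\omega))_{\omega\in W}$. Projections are nonexpansive, so
$$\sum_W\|Gz_y\|^2\le X:=\sum_W\|z_x-Az_y\|^2,\qquad\mathbb EX\le2m(\ell s\eta)^2.\tag{7}$$

Step 5 gives
$$e_t=\hat Ae_p+R_{y,x}(S)-GN_y(S).$$
Here $\|\hat Ae_p\|\le\|e_p\|$ and $\mathbb E\|R_{y,x}(S)\|\le\ell s\eta/\sqrt m$.

The batch $S$ is independent of $G$ and $y$. Subtract an independent copy of $N_y(S)$ and apply Jensen's inequality. The conditional mean of $\|GN_y(S)\|$ is then at most
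$$\Psi:=\mathbb E_{\omega_1,\dots,\omega_m}\Big\|\frac1m\sum_iGz_y(\omega_i)\Big\|.$$

For each nonzero ancestor $a$ of $p$, put $U_a=\Omega_{p(a)}\setminus\Omega_a$. A pair outside $\Omega_p$ lies outside $\Omega_0$ or in some $U_a$. Exchanging the two samples of a pair preserves $\Omega_p$ and negates $z_y$, so $z_y\mathbf 1_{\Omega_p}$ has mean zero. Consequently,
$$\Psi\le\Big(\tfrac1m\mathbb E_\omega\|Gz_y\|^2\mathbf 1_{\Omega_p}\Big)^{1/2}+\sum_a\mathbb E_\omega\|Gz_y\|\mathbf 1_{U_a}+\Psi_0,\qquad\Psi_0:=\mathbb E_\omega\|Gz_y\|\mathbf 1_{\Omega_0^c}.\tag{8}$$

Let $\mathcal E$ be the event that (i)–(iii) hold for every nonzero ancestor $a$ of $p$, and that (iv) holds:

- (i) $\pi_a\le6d\iota/M_a$.
- (ii) $\mathcal D_a$ was not truncated.
- (iii) The conclusion of Lemma 2 holds for the second pool at time $a$, the vector $z_{x_{p(a)}}\mathbf 1_{U_a}$ and the matrix $H_{p(a)}$.
- (iv) The conclusion of Lemma 2 holds for $W$, the vector $z_y\mathbf 1_{\Omega_p}$ and the matrix $H_p$.

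In (iii) and (iv), the pairs are drawn after the relevant point, set and matrix are fixed, so Lemma 2 applies. Given (i), the size of $\mathcal D_a$ before truncation is binomial with mean at most $6d\iota$. It exceeds $12d\iota$ with probability at most $e^{-2d\iota}$. Hence
$$\mathbb P(\mathcal E^c)\le\iota(d+2)e^{-\iota}.$$

*Typical pairs.* By (6),
$$\operatorname{tr}(GH_pG^*)\le4d\epsilon^2+8ds^2\epsilon^2\le12ds^2\epsilon^2.$$
On $\mathcal E$, (iv) and (7) bound the first term of (8) by $(2X+288d\iota s^2\epsilon^2)^{1/2}/m$. Since $m\ge d\iota^5s$, this bound has mean at most $2\ell s\eta/\sqrt m+O(\epsilon\iota^{-4})$.

*Rare pairs.* Fix $a$, and put $b=p(a)$ and $G'=GA_{x_b,y}$, so that $\|G'\|\le2$. By (3) and (5),
$$\|Gz_y(\omega)-G'z_{x_b}(\omega)\|\le4s(a)\epsilon\quad\text{for every }\omega.\tag{9}$$
We have $s\le s(a)$ and $\mathcal C_b\cup\mathcal D_a\subseteq\mathcal P_p$. So (6) and (9) give $\|G'z_{x_b}\|\le6s(a)\epsilon$ on $\mathcal C_b\cup\mathcal D_a$.

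On $\mathcal E$, every member of the second pool that lies in $U_a$ belongs to $\mathcal D_a$. Therefore (iii) yields
$$M_a\,\mathbb E_\omega\|G'z_{x_b}\|^2\mathbf 1_{U_a}\le2\sum_{\mathcal D_a}\|G'z_{x_b}\|^2+24\iota\operatorname{tr}(G'H_bG'^*)=O\big(d\iota\,s(a)^2\epsilon^2\big).$$
This step is valid even though $G'$ depends on later samples, because (iii) is a matrix inequality and applies to all linear maps at once.

Now use the Cauchy–Schwarz inequality, (9), and $\mathbb P_\omega(U_a)\le\pi_a\le6d\iota/M_a$:
$$\mathbb E_\omega\|Gz_y\|\mathbf 1_{U_a}=O\big(d\iota\,s(a)\epsilon/M_a\big)=O(\epsilon\iota^{-4}).$$
Thus the sum in (8) is $O(\epsilon\iota^{-3})$ on $\mathcal E$.

*Pairs outside $\Omega_0$.* Assumption 3 and the Cauchy–Schwarz inequality give $\Psi_0\le2\sqrt2\,\sigma\sqrt{\pi_0}$. By Lemma 1,
$$\mathbb E\pi_0\le6d\iota/M_0+e^{-\iota}\le7/(\iota^4B).$$
Since $\sigma/\sqrt B\le\epsilon/16$, we obtain $\mathbb E\Psi_0=O(\epsilon\iota^{-2})$.

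*Failure of $\mathcal E$.* Put $G'=GA_{x_0,y}$. By (5), $\|Gz_y-G'z_{x_0}\|\le2K\epsilon$ for all pairs. With (6), this gives $\|G'z_{x_0}\|\le4K\epsilon$ on $\mathcal C_0$. For a pair in $\Omega_0$ we have $z_{x_0}z_{x_0}^*\preceq3H_0$, and so
$$\|G'z_{x_0}\|^2\le3\operatorname{tr}(G'H_0G'^*)=O(dK^2\epsilon^2).$$
Hence it always holds that
$$\Psi\le\mathbb E_\omega\|Gz_y\|\le O(\sqrt dK\epsilon)+\Psi_0.$$
For large $c_0$, we have $\sqrt dK\,\mathbb P(\mathcal E^c)\le\iota^{-2}$.

The four estimates give $\mathbb E\Psi\le2\ell s\eta/\sqrt m+O(\epsilon\iota^{-2})$. Finally, (4) implies
$$\ell s\eta/\sqrt m\le\tfrac\epsilon4\,c_0^{-1/2}(s/q)^{1/4}.\qquad∎$$

*Third*, we show that a small mean error suffices. The normalized-step inequality used here is standard.

**Lemma 4.** *Suppose that (2) and Assumptions 2 and 3 hold, and that $\mathbb E\|e_t\|\le\epsilon/8$ for all $t<K$. Then each round of Algorithm 1 accepts with probability at least $1/2$, and the output satisfies $\mathbb E\|\nabla f(x)\|^2\le3\epsilon^2$.*

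*Proof.* We have $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, including when $v_t=0$. By (2),
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+L\eta^2/2.$$
Summing over $t$ gives
$$\mathbb E\|\nabla f(\tilde x)\|\le\frac{\Delta}{K\eta}+\frac\epsilon4+\frac\epsilon8\le\frac{7\epsilon}{16}.$$
The test batch has mean-square error at most $\epsilon^2/256$, so $\mathbb E\|g_{\tilde x}(S)\|\le\epsilon/2$. Markov's inequality gives the acceptance probability.

The output has the law of $\tilde x$ conditioned on acceptance. On acceptance, $\|\nabla f(\tilde x)\|^2\le2\epsilon^2+2\|N_{\tilde x}(S)\|^2$. The conditional mean of the right side is at most $2\epsilon^2+4\epsilon^2/256\le3\epsilon^2$. ∎

*Finally*, we combine the lemmas.

*Proof of Theorem 1.* If $q$ divides $t$, then $\mathbb E\|e_t\|\le\sigma/\sqrt B\le\epsilon/16$. For any other $t$, apply Lemma 3 along its ancestors until a multiple of $q$ is reached. The values of $s$ encountered are distinct powers of two below $q$, and there are at most $\iota$ of them. Therefore
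$$\mathbb E\|e_t\|\le\epsilon/16+O(\epsilon)\big(c_0^{-1/2}+\iota^{-1}\big)\le\epsilon/8$$
for large $c_0$. Lemma 4 gives the accuracy claim and shows that at most two rounds are used in expectation.

It remains to count the calls in one round. At most $K/s$ indices have $s(t)=s$, so $\sum_{t\ge1}M_t\le d\iota^6K$. Evaluating the probes costs $O(d\iota^2K)$, and the initial pool costs $O(d\iota^5B)$. The batches of size $B$ and the second term of $m_t$ in (4) together cost
$$O\Big(\frac{BK}q+K+\sum_{s=2^j<q}\frac Ks\cdot\frac{\ell^2}{L^2}s^{3/2}q^{1/2}\Big)=O\Big(\frac{BK}q+K+\frac{\ell^2}{L^2}Kq\Big)=O\Big(B+K+\frac\ell LK\sqrt B\Big),\tag{10}$$
by the choice of $q$. Substituting $K=O(L\Delta/\epsilon^2)$ and $B=O(1+\sigma^2/\epsilon^2)$ proves the theorem. ∎

## B Proof of Theorem 2

Appendix A uses Assumption 3 in three places: the estimates at multiples of $q$, the final test, and the bound on $\Psi_0$. The first two are now exact. Every pair lies in $\Omega_0$, so $\Psi_0=0$. All other draws are independent and uniform, and the rest of the proof is unchanged.

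Each round therefore accepts with probability at least $1/2$, and an accepted point satisfies $\|\nabla f(x)\|\le\epsilon$. The initial pool costs $n$ calls. By (10) with $B=n$, a round costs
$$O\big(n+(\ell/L)K\sqrt n+d\iota^6K\big).\qquad∎$$

## C Proof of Theorem 3

Suppose that $f(x^{(k)})-\inf f\le\Delta_k$. Theorem 2 and gradient dominance give
$$f(x^{(k+1)})-\inf f\le\tau\cdot\frac{\Delta_k}{2\tau}=\Delta_{k+1}.$$
The first claim follows by induction. In every stage, the ratio of the gap bound to the squared accuracy is $2\tau$. Substituting this ratio in Theorem 2 and summing over the stages gives the count. ∎

## D Proof of Theorem 4

*First*, we show that the weights are small.

**Lemma 5.** *If $q$ does not divide $t$, then $\mathbb E\|c_t\|_1\le2\sqrt{d/m_t}$.*

*Proof.* Let $p=p(t)$. We have $m_p\ge m_t$, because the batch size is nondecreasing in $s$ and $(\ell_0/L)^2q^2\le4B$.

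Condition on the history before $S_p$ is drawn. This fixes $x_p$, and the $\nu=m_p+m_t$ samples in $S_p\cup S_t$ are independent and identically distributed. Let $g_1,\dots,g_\nu$ be their gradients at $x_p$, with average $\bar g$. Let $P$ be the orthogonal projection of $\mathbb R^\nu$ onto
$$\big\{(\langle u,g_i-\bar g\rangle)_{i\le\nu}:u\in T_{x_p}\mathcal M\big\}.$$
It has rank at most $d$, and $P\mathbf 1=0$.

Let $w$ equal $1/m_p$ on $S_p$ and $-1/m_t$ on $S_t$. The entries of $Pw$ sum to zero, and $\sum_i(Pw)_ig_i=\sum_iw_ig_i$. So $Pw$ is feasible in step 2 of Algorithm 3.

By exchangeability, $\mathbb EP=\alpha(I-\mathbf 1\mathbf 1^*/\nu)$ for some $\alpha\le d/(\nu-1)$. Therefore
$$\mathbb E\|c_t\|_1^2\le\nu\,\mathbb E\|Pw\|_2^2\le2d\Big(\frac1{m_p}+\frac1{m_t}\Big)\le\frac{4d}{m_t}.\qquad∎$$

*Second*, we record a bound for linear maps that may depend on the batch.

**Lemma 6.** *Let $Y(\xi)$ have mean zero and covariance $\Sigma$ of rank at most $k$, and let $S$ be a batch of size $m$. Let $T$ be a random linear map that always satisfies $\operatorname{tr}(T\Sigma T^*)\le\beta^2$. Then $\mathbb E\|TY(S)\|\le\beta\sqrt{k/m}$.*

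*Proof.* The vector $Y(S)$ lies in the range of $\Sigma$ almost surely. Hence
$$\|TY(S)\|\le\|T\Sigma^{1/2}\|\cdot\|(\Sigma^{1/2})^+Y(S)\|.$$
The first factor is at most $\beta$, and the second has mean square at most $k/m$. ∎

*Proof of Theorem 4.* Fix $t$. Let $t_0<\dots<t_k=t$ be its ancestors, starting from the most recent multiple of $q$. Write $x=x_t$, $N_i=N_{x_{t_i}}$, $S^i=S_{t_i}$ and $A_i=A_{x_{t_i},x}$, with $A_k=I$. For $i\ge1$ put $s_i=s(t_i)$.

The weights $c_{t_i}$ sum to zero. By their defining constraint, Assumption 4 and (3),
$$\sum_\xi c_{t_i}(\xi)\,g_x(\xi)=A_{i-1}\big(N_{i-1}(S^{i-1})-N_{i-1}(S^i)\big)+\rho_i,\qquad\|\rho_i\|\le2\ell_0s_i\eta\,\|c_{t_i}\|_1.$$
Summing over $i$ and grouping by batch gives
$$e_t=A_0N_0(S^0)+\sum_{i=1}^k\big(A_iN_i(S^i)-A_{i-1}N_{i-1}(S^i)\big)+\sum_{i=1}^k\rho_i.$$

Consider the first term. Comparing $A_0N_0$ with $N_x$ shows that its root mean square over a fresh sample is at most $\sigma+\ell_0q\eta\le\epsilon\sqrt B$. By Lemma 6, the first term has mean norm $O(\epsilon c_0^{-1/2})$.

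For $i\ge1$, comparing both terms with $N_x$ and using (3) gives
$$\|A_iN_i(\xi)-A_{i-1}N_{i-1}(\xi)\|\le3\ell_0s_i\eta\quad\text{for every }\xi.$$
Apply Lemma 6 with $Y=(N_i,N_{i-1})$ and $T=(A_i,-A_{i-1})$, conditionally on the history before $S^i$ is drawn. The covariance of $Y$ has rank at most $2d$. Together with Lemma 5, this bounds the mean contribution of index $i$ by
$$(3\sqrt2+4)\,\ell_0s_i\eta\sqrt{d/m_{t_i}}=O\big(\epsilon c_0^{-1/2}(s_i/q)^{1/4}\big).$$

The $s_i$ are distinct powers of two below $q$. Hence $\mathbb E\|e_t\|=O(\epsilon c_0^{-1/2})\le\epsilon/8$ for large $c_0$, and Lemma 4 applies.

Each batch is evaluated in full at no more than two points. As in (10), this costs $O\big(dB+K+d(\ell_0/L)K\sqrt B\big)$ calls per round. The sparse weights cost at most $(d+1)\log_2K$ further calls per step. Substituting the values of $K$ and $B$ completes the proof. ∎
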